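\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Which misspecified regressions does randomization justify?\\
A classification of causal coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust standard errors measure the uncertainty of a coefficient in a wrong model, but they do not say what the coefficient means. In a randomized experiment, the treatment coefficient is known to be a fixed causal contrast, whichever covariates are included, for least squares, least squares on ranks, and Poisson regression. We prove a converse over all regressions with a linear index, allowing arbitrary scores and nuisance parameters. Under continuity and smoothness conditions, the contrasts that can be such a coefficient are exactly the average pairwise comparisons and the log ratios of means. Thus no choice of working model yields an odds ratio, a cumulative hazard ratio, or a quantile treatment effect. With treatment--covariate interactions, only pairwise comparisons remain. We also classify contrasts that may vary with the treatment probability. They correspond to mixtures of least squares and Poisson regression, through a formula of L\'evy--Khintchine type.
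\end{abstract}

\section{Introduction to the interpretation of misspecified regressions}

Many experiments are analyzed by regressing the outcome on the treatment and some covariates and reporting the treatment coefficient. \citet{GD} develop inference for this practice under a \emph{mixed design}, in which the treatment is random and the covariates are fixed. They show that sandwich standard errors are conservative for smooth $Z$-estimators. As \citet{F06} stressed, such a guarantee helps only if the target is meaningful. \citet{GD} supply the meaning for linear and instrumental-variable regressions, and leave the interpretation of nonlinear ones open in their Section~7.

Existing answers proceed one model at a time. Least squares estimates the average treatment effect \citep{Lin}. Poisson regression estimates the log ratio of means \citep{RvdL}. Least squares on ranks estimates the Mann--Whitney effect \citep{Lei}, and \citet{CL} study adjustment for general pairwise comparisons. Logistic regression does not estimate the marginal log odds ratio \citep{F08}. The closest converse is due to \citet{GWP}: when the conditional mean is a known function of a linear index, omitting a covariate is harmless in general only if that function is linear or exponential. See also \citet{NJ}, \citet{GRP} and \citet{CJVS} on collapsibility. These negative results concern given models and effect measures. They do not exclude some other score, perhaps with an estimated transformation, link or baseline hazard, whose coefficient is the desired effect. Ranks show that this can happen, because the Mann--Whitney effect is not collapsible and is nevertheless a regression coefficient.

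Our first contribution determines all contrasts that a coefficient can represent. We let the score be an arbitrary function of the outcome and the index, and let it adapt to the data. Theorem~\ref{thm:main} shows that there are exactly two families, pairwise comparisons and log ratios of means. Their attainability is essentially known from the work above. The new statement is that nothing else is attainable.

Our second contribution treats the fully interacted specification, for which only the first family survives. Our third allows the contrast to depend on the treatment probability and describes the larger class that results.

Table~\ref{tab:overview} lists the consequences for common effect measures. Section~\ref{sec:setup} defines the class of regressions. Sections~\ref{sec:class} and~\ref{sec:e} state the classifications. Section~\ref{sec:inf} records standard errors under random and mixed designs, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Supplementary Material.

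\begin{table}[ht]
\centering
\caption{Is the contrast the treatment coefficient of some regression?}
\label{tab:overview}
\begin{tabular}{lcc}
\toprule
Contrast & Fisher (Theorem \ref{thm:main}) & Lin (Theorem \ref{thm:lin})\\
\midrule
Difference in means & yes & yes\\
Mann--Whitney effect, net benefit & yes & yes\\
Log ratio of means & yes & no\\
Log odds ratio, log win ratio & no & no\\
Log cumulative hazard ratio & no & no\\
Quantile treatment effect & no & no\\
Standardized mean difference & no & no\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation}
The letter $e$ always denotes a treatment probability. Put $\phi_a(t)=\{\exp(at)-1\}/a$, with $\phi_0(t)=t$. A measure in place of an outcome means integration, so that $\psi(G,t)=\int\psi(y,t)\dd G(y)$. All functions of the outcome are taken to be integrable under the distributions considered. We write $\V$ for variance and $\Delta m(s)=m(s+1)-m(s)$.

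\section{Regressions with arbitrary nuisance parameters}\label{sec:setup}

\subsection{Estimating equations}

Let $\cF$ be a convex class of distributions on an arbitrary outcome space. A \emph{direction} is a real multiple of a difference of two members of $\cF$. We assume that $F+sv\in\cF$ for every $F\in\cF$, every direction $v$, and all small $|s|$. Examples are the positive distributions on a finite set and the smooth positive densities on $[0,1]$. A \emph{section} is the intersection of $\cF$ with a finite-dimensional affine space.

A \emph{population} is a joint distribution $Q$ of an outcome $y$ and a regressor vector $w$ of any dimension. We require that $w$ have finite support and nonsingular covariance, and that the distribution of $y$ given each value of $w$, called a \emph{cell}, belong to $\cF$. Restricting the populations only strengthens the necessity statements below.

\begin{definition}
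A \emph{regression} assigns to each population $Q$ a coefficient vector $b_Q$ and a real-valued score $\psi_Q(y,t)$ such that
\begin{equation}\label{eq:ee}
\E_Q\left[\psi_Q(y,w^{\T}b_Q)\begin{pmatrix}1\\ w\end{pmatrix}\right]=0 .
\end{equation}
\end{definition}

The dependence of $\psi_Q$ on $Q$ absorbs the intercept and all other nuisance parameters. Generalized linear models and quantile regression have $\psi_Q(y,t)=\psi(y,\alpha_Q+t)$. Rank regression has $\psi_Q(y,t)=F_Q(y)-\alpha_Q-t$, where $F_Q$ is the marginal distribution of $y$. Cox regression without censoring has $\psi_Q(y,t)=1-\Lambda_Q(y)\exp(t)$, where $\Lambda_Q$ is the fitted baseline cumulative hazard. Taking $y$ to be all outcomes in a cluster covers mixed models with cluster-level regressors. The score need not be a gradient, and the root need not be unique.

\begin{assumption}\label{a:score}
Each $F\in\cF$ has a \emph{null score} $\psi_F(y,t)$ with the following properties.
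\begin{enumerate}[(a)]
\item Suppose that populations $Q_n$ share their cells and their coefficient vector, and that $Q_n(w=0)\to1$. Suppose also that the outcome distribution in each cell converges within a section, with limit $F$ in the cell $w=0$. Then $\psi_{Q_n}(G,t)\to\psi_F(G,t)$ for all $G\in\cF$ and all $t$.
\item For each $t\ne0$, there is a $G\in\cF$ with $\psi_F(G,t)\ne0$.
\end{enumerate}
\end{assumption}

Part (a) says that a vanishing fraction of the units does not move the nuisance parameters. Part (b) excludes a vacuous limiting equation.

\subsection{Random and mixed designs}

Consider an experiment with potential outcomes $Y_i(1),Y_i(0)$, covariates $x_i$, and a treatment $Z_i\sim\text{Bernoulli}(e)$ independent of both. Under the random design, $Q$ is the distribution of $(y_i,Z_i,x_i)$. Under the mixed design, $Q$ is the average over $i=1,\dots,n$ of its conditional distribution given $x_i$. In both cases $Z$ and $x$ are independent under $Q$, and the distribution of $y$ given $Z=z$ is, respectively,
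\[
F_z^{\mathrm r}=\mathbb P\{Y_i(z)\in\cdot\},\qquad
F_z^{\mathrm m}=\frac1n\sum_{i=1}^n\mathbb P\{Y_i(z)\in\cdot\mid x_i\}.
\]
One definition therefore serves both designs. Call a coordinate $Z$ of $w$ \emph{randomized} if it takes the values $0$ and $1$ and is independent of the remaining coordinates. Let $e$ be its mean and $F_z$ the distribution of $y$ given $Z=z$.

\begin{definition}
A regression is \emph{covariate-free} if there is a function $\theta_e$ such that, in every population, the coefficient of every randomized regressor equals $\theta_e(F_1,F_0)$. It is \emph{causal}, with contrast $\theta$, if in addition $\theta_e=\theta$ does not depend on $e$.
\end{definition}

The requirement applies to every randomized regressor because a regression routine is not told which column is the treatment. Contrasts of the joint distribution of the potential outcomes would add nothing, since the fit without covariates sees only the two marginals.

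\begin{assumption}\label{a:contrast}
We have $\theta_e(F,F)=0$. On every section, $\theta_e(G,F)$ is infinitely differentiable in $(e,G,F)$, up to and including $e=0$. The derivative
\[
\omega_F(v)=\frac{\mathrm d}{\mathrm ds}\,\theta_0(F+sv,F)\Big|_{s=0}
\]
is nonzero for some $F$ and some direction $v$.
\end{assumption}

Smoothness is needed only in mixture weights. For instance, quantile treatment effects satisfy Assumption~\ref{a:contrast} on the smooth positive densities.

\section{Classification of causal coefficients}\label{sec:class}

\subsection{Fisher's additive adjustment}

\begin{theorem}\label{thm:main}
Let $\theta$ satisfy Assumption~\ref{a:contrast}. It is the contrast of a causal regression satisfying Assumption~\ref{a:score} if and only if it has one of the following forms.
\begin{enumerate}[(i)]
\item \emph{Pairwise comparison}: for some functions $h_F$, $F\in\cF$,
\[
\theta(F_1,F_0)=-\theta(F_0,F_1)=\int h_{F_0}\dd F_1 .
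\]
\item \emph{Log ratio of means}: for some $a\ne0$ and some function $h$ with positive mean throughout $\cF$,
\[
\theta(F_1,F_0)=\frac1a\log\frac{\int h\dd F_1}{\int h\dd F_0}.
\]
\end{enumerate}
Least squares with outcome $h_{F_Q}(y)$ attains (i). Poisson regression with outcome $h(y)$ and mean $\exp(\alpha+a\,w^{\T}b)$ attains (ii).
\end{theorem}

A contrast of type (i) is antisymmetric and affine in each argument, like the utilities of \citet{Fishburn}. On a finite outcome space this means
\begin{equation}\label{eq:kernel}
\theta(F_1,F_0)=\iint k(y,y')\dd F_1(y)\dd F_0(y'),\qquad k(y,y')=-k(y',y).
\end{equation}
The kernel $y-y'$ gives the average treatment effect. The kernel $\operatorname{sign}(y-y')$ gives the Mann--Whitney effect, and other kernels give the net benefits of \citet{Buyse}.

The proof of necessity uses factorial experiments with $N$ rare factors. The factors have distinct probabilities and a common effect $\beta$, so the fitted index is $\beta$ times the number of active factors. The estimating equations then form a polynomial interpolation problem. Its limit determines the null score at every multiple $N\beta$ in terms of $\theta$. We can reach $4\beta$ with four factors of effect $\beta$ or with two factors of effect $2\beta$. Agreement of the two answers forces a differential equation, from which the two families follow.

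\begin{corollary}\label{cor:measures}
No causal regression satisfying Assumption~\ref{a:score} has any of the following contrasts:
\begin{enumerate}[(a)]
\item for binary outcomes, the log odds ratio, the log win ratio, the standardized mean difference, or the complementary log-log contrast, which is the log cumulative hazard ratio when the outcome is failure by a fixed time;
\item for smooth positive densities on $[0,1]$, a quantile treatment effect;
\item for positive distributions on a finite ordered set, any contrast satisfying Assumption~\ref{a:contrast} that equals the log odds ratio whenever odds are proportional, or the log hazard ratio whenever cumulative hazards are proportional.
\end{enumerate}
\end{corollary}

Thus the failure that \citet{F08} found in logistic regression cannot be repaired by changing the score. The proof also identifies the regressions themselves.

\begin{corollary}\label{cor:score}
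Consider a causal regression under Assumptions~\ref{a:score} and~\ref{a:contrast}. If $\omega_F\ne0$ and each $\psi_F(G,t)$ is continuous in $t$, then for some $\lambda\ne0$,
\[
\psi_F(G,t)=\lambda\{\omega_F(G-F)-\phi_a(t)\},
\]
with $a=0$ in case (i). In particular, a score of the form $\psi(y,\alpha_Q+t)$ must have $\psi(y,\eta)=h(y)-c\eta$ or $\psi(y,\eta)=h(y)-c\exp(a\eta)$, up to functions with mean zero throughout $\cF$.
\end{corollary}

\begin{remark}
The necessity proof uses only binary covariates with rational cell probabilities. These populations all arise from mixed designs, so assuming causality only under mixed designs leads to the same list. The proof also uses small values of $e$. If $b_Q$ is real analytic in the cell probabilities, causality for $e$ in any open interval extends to all $e$, and the list is again unchanged.
\end{remark}

\subsection{Lin's fully interacted adjustment}

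Now take $w=(Z,\dot x,Z\dot x)$, where $Z$ is independent of $x$ and $\dot x=x-\E_Q(x)$. The treatment has a distinguished role here, so the previous argument does not apply. We use the following conditions on the fit.

\begin{assumption}\label{a:lin}
The score has the form $\psi(y,t;P)$, where $P$ is the distribution of $(y,w^{\T}b_Q)$, and is unchanged when one constant is added to both $t$ and the index. The function $\psi(G,t;P)$ is strictly decreasing in $t$. It is jointly continuous in $t$, the index values of the cells, and their probabilities, including zero probabilities. The vector $b_Q$ stays bounded when only $e$ varies.
\end{assumption}

\begin{theorem}\label{thm:lin}
Under Assumption~\ref{a:lin}, suppose that the coefficient of $Z$ in the interacted specification always equals $\theta(F_1,F_0)$. Then $\theta$ is antisymmetric and affine in each argument. Conversely, interacted least squares with outcome $h_{F_Q}(y)$ attains every pairwise comparison.
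\end{theorem}

Hence no nonzero log ratio of means is attainable with this specification.

\section{Contrasts that depend on the treatment probability}\label{sec:e}

\subsection{Varying treatment probability}

One might accept a coefficient that changes with $e$, provided that it does not change with the covariates. We classify these coefficients for regressions with monotone scores that also allow offsets, that is, covariates whose coefficients are fixed in advance.

\begin{assumption}\label{a:offset}
\begin{enumerate}[(a)]
\item Assumption~\ref{a:contrast} holds with real analyticity in place of differentiability, and $\omega_F\ne0$ for every $F$.
\item Let $u$ be any finitely supported variable independent of $(y,w)$. The regression can be fitted with $w^{\T}b_Q+u$ as the index in \eqref{eq:ee}, and the coefficient of a randomized regressor remains $\theta_e(F_1,F_0)$.
\item For each such $u$, Assumption~\ref{a:score}(a) holds, and $\psi_F(G,t)$ is continuous and strictly decreasing in $t$.
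\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:lk}
For a covariate-free regression satisfying Assumption~\ref{a:offset}, there are functions $h_F$ and compactly supported probability measures $\nu_F$ on $\mathbb R$ such that $\theta_e(F_1,F_0)$ is the unique solution $\beta$ of
\begin{equation}\label{eq:lk}
\int h_F\dd(F_1-F_0)=\int\frac{\phi_a(\beta)}{1-e+e\exp(a\beta)}\,\nu_F(\mathrm da),
\qquad F=eF_1+(1-e)F_0 .
\end{equation}
Conversely, take any such $h_F$ and $\nu_F$, and let $T=w^{\T}b+u$ and $F=F_Q$. At any minimizer over $b$ of
\begin{equation}\label{eq:crit}
\int\frac{\log\E\exp(aT)-a\,\E (T)}{a^2}\,\nu_F(\mathrm da)-\operatorname{cov}\{h_F(y),T\},
\end{equation}
the coefficient of a randomized regressor solves \eqref{eq:lk}. The integrand at $a=0$ is read as $\V(T)/2$.
\end{theorem}

An atom of $\nu_F$ at zero contributes least squares, and an atom elsewhere contributes Poisson regression. This parallels the Gaussian and Poisson parts of the L\'evy--Khintchine formula. The criterion \eqref{eq:crit} was suggested by \citet{MPST}, who show that monotone statistics that are additive over independent sums are mixtures of normalized cumulant generating functions. Our hypotheses and proof differ from theirs. In particular, we do not assume that any criterion exists.

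\subsection{A single treatment probability}

Many familiar models fail already at one value of $e$, such as $1/2$.

\begin{proposition}\label{prop:fixed}
Fix $e$. Suppose that $\psi_Q$ depends on $Q$ only through the distribution of $(y,w^{\T}b_Q)$, and that every randomized regressor with mean $e$ has coefficient $\theta_e(F_1,F_0)$. Let $Q$ have three independent Bernoulli$(e)$ regressors with sum $S$ and outcome distributions $F+(S-3e)v\in\cF$. Let $\beta$ be their common coefficient. Then $\psi_Q(G,2\beta)-\psi_Q(G,\beta)$ does not depend on $G\in\cF$.
\end{proposition}

For Cox regression, this difference is $\{\exp(\beta)-\exp(2\beta)\}\int\Lambda_Q\dd G$. For quantile regression, it is $G(\alpha_Q+\beta)-G(\alpha_Q+2\beta)$, where $G$ is read as a distribution function. Both vary with $G$ when $v$ is small and $\beta\neq0$. Neither regression is covariate-free at any $e$.

\section{Robust inference for the two families}\label{sec:inf}

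Poisson regression is a smooth $Z$-estimator, so Theorems~2.1 and~2.3 of \citet{GD} cover family (ii). In family (i) the transformed outcome is estimated, and the standard error must account for this. For completeness we give the result, which follows from a standard projection argument. \citet{CL} treat the design-based setting.

Let $k$ in \eqref{eq:kernel} be bounded. Let $\hat\beta$ and $\hat\gamma$ be the coefficients of $Z_i$ and $x_i$ in the least-squares fit of $n^{-1}\sum_jk(y_i,y_j)$ on $(1,Z_i,x_i)$. Let arm $z$ have size $n_z$ and empirical outcome distribution $\hat F_z$. Define $\hat V=s_1^2/n_1+s_0^2/n_0$, where $s_z^2$ is the sample variance of $k(y_i,\hat F_{1-z})-x_i^{\T}\hat\gamma$ in arm $z$. With $\gamma$ the probability limit of $\hat\gamma$, put
\[
\varepsilon_i(z)=k\{Y_i(z),F^{\mathrm r}_{1-z}\}-x_i^{\T}\gamma,\qquad
V^{\mathrm r}=\frac{\V\{\varepsilon_i(1)\}}{e}+\frac{\V\{\varepsilon_i(0)\}}{1-e},
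\]
and $B=\V[\E\{\varepsilon_i(1)-\varepsilon_i(0)\mid x_i\}]$.

\begin{proposition}\label{prop:inf}
Suppose that the units are i.i.d.\ and that $\V(x_i)$ is finite and nonsingular. Then $n\hat V\to V^{\mathrm r}$ in probability, and
\[
\sqrt n\{\hat\beta-\theta(F_1^{\mathrm r},F_0^{\mathrm r})\}\overset{\mathrm d}{\to}\mathcal N(0,V^{\mathrm r}),\qquad
\sqrt n\{\hat\beta-\theta(F_1^{\mathrm m},F_0^{\mathrm m})\}\mid x_1,\dots,x_n\overset{\mathrm d}{\to}\mathcal N(0,V^{\mathrm r}-B),
\]
where the conditional convergence holds in probability.
\end{proposition}

As for least squares, the variance estimator is consistent under the random design and conservative under the mixed design.

\section{Discussion}\label{sec:disc}

An analyst who wants one adjusted coefficient to be a fixed causal contrast under arbitrary misspecification has two families to choose from. Any other contrast requires a different kind of procedure. Examples are averaging fitted values \citep{F08,RvdL} and parametrizing the marginal effect separately from the covariates \citep{WH}. One can also combine coefficients: the marginal log odds ratio is the Poisson coefficient for $y$ minus that for $1-y$. Our results do not question the conditional meaning of a coefficient when its model is correct.

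Two problems remain open. We have treated one index, and so have not classified models in which the regressors enter both a location and a scale. Also, at a single value of $e$ we have only the necessary condition of Proposition~\ref{prop:fixed}.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\bfseries Supplementary Material\end{center}

Section~\ref{s:rare} proves two lemmas on rare treatments. Sections~\ref{s:class}--\ref{s:inf} prove the results of the main text in order. We repeatedly use that $\psi(G,t)$ is linear in the signed measure $G$ and that $\omega_F(v)$ is linear in $v$.

\section{Experiments with rare treatments}\label{s:rare}

In this section the regression is covariate-free and Assumptions~\ref{a:score} and~\ref{a:contrast} hold.

\begin{lemma}\label{lem:one}
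We have $\psi_F(F,0)=0$. Let $\theta_0(G,F)=t$. Then $\psi_F(G,t)=0$ if either $\theta_e$ does not depend on $e$, or $s\mapsto\theta_0(G+sv,F)$ has nonzero derivative at $0$ for some direction $v$.
\end{lemma}

\begin{proof}
In either case there are $G_e\to G$ in a section with $\theta_e(G_e,F)=t$. Take $G_e=G$ in the first case, and use the implicit function theorem in the second. Consider one Bernoulli$(e)$ regressor with outcome distributions $G_e$ and $F$ in its two cells. Its coefficient is $t$, so \eqref{eq:ee} gives $\psi_Q(G_e,t)=0$. Let $e\to0$. Pointwise convergence of affine functions on a section is locally uniform, so Assumption~\ref{a:score}(a) gives $\psi_F(G,t)=0$. The choice $G_e=F$, $t=0$ proves the first claim.
\end{proof}

\begin{lemma}\label{lem:many}
Suppose that $\theta_0(F+gv,F)=\beta\ne0$, with nonzero derivative in $g$. Let $d(e)$ be the smooth solution of
\begin{equation}\label{eq:d}
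\theta_e\{F+(1-e)d\,v,\;F-e\,d\,v\}=\beta,\qquad d(0)=g,
\end{equation}
and write its Taylor series at $0$ as $\sum_{s\ge1}c_s(-e)^{s-1}$. Then $\lambda=\psi_F(v,\beta)\ne0$, and for every integer $N\ge1$ and real $r$,
\begin{equation}\label{eq:euler}
\psi_F(F+rv,N\beta)=\lambda(r-M_N),\qquad M_N=\sum_{s=1}^N\binom Ns c_s .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{The slope is nonzero.} Put $G=F+gv$, and choose $H\in\cF$ with $\psi_F(H,\beta)\ne0$. For small $s$, the implicit function theorem gives $G_s=G+s(H-G)+\rho(s)v$ with $\theta_0(G_s,F)=\beta$. Lemma~\ref{lem:one} applies to $G$ and $G_s$. Hence $s\psi_F(H,\beta)+\rho(s)\lambda=0$, which forces $\lambda\ne0$.

\medskip\noindent\textbf{A factorial experiment.} By linearity it suffices to treat small $r$. Let $Z_1,\dots,Z_N$ be independent Bernoulli variables with means $e_j=j\epsilon$, where $\epsilon\downarrow0$ is rational. Let $S$ be their sum. Give the cell $w=(Z_1,\dots,Z_N)$ the outcome distribution $F+\pi(w)v$, with $\pi$ chosen as follows. Set $\pi=r$ when $S\ge2$. In the cell where only $Z_j$ equals one, choose $\pi$ so that
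\[
\E(\pi\mid Z_j=1)=(1-e_j)d(e_j).
\]
In the cell $w=0$, choose $\pi$ so that $\E(\pi)=0$. As $\epsilon\to0$, the values on $\{S=1\}$ tend to $g$ and the value at $0$ tends to $0$. So this defines a population for small $\epsilon$. We have $\E(\pi\mid Z_j=0)=-e_jd(e_j)$. By \eqref{eq:d}, every coefficient equals $\beta$, and the index is $\beta S$.

Write $\psi_\epsilon$ for the score and $\lambda_\epsilon=\psi_\epsilon(v,\beta)$, which tends to $\lambda$. Define
\[
m_\epsilon(S)=\pi-\psi_\epsilon(F+\pi v,\beta S)/\lambda_\epsilon .
\]
This is a function of $S$ alone, because $\pi$ cancels when $S=1$ and is constant on every other level set of $S$. By Assumption~\ref{a:score}(a) and Lemma~\ref{lem:one}, $m_\epsilon\to m$, where
\begin{equation}\label{eq:m}
m(0)=0,\qquad m(s)=r-\psi_F(F+rv,s\beta)/\lambda\quad(1\le s\le N).
\end{equation}
Equation \eqref{eq:ee} says that $\pi-m_\epsilon(S)$ has mean zero given $Z_j=1$ and given $Z_j=0$. Subtracting these two statements gives
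\begin{equation}\label{eq:foc}
d(e_j)=\E\{\Delta m_\epsilon(S-Z_j)\},\qquad j=1,\dots,N .
\end{equation}

\medskip\noindent\textbf{Interpolation.} Let $\sigma_l$ be the $l$th elementary symmetric polynomial of $e_1,\dots,e_N$. The mean of $\binom{S-Z_j}{l}$ is the same polynomial with $e_j$ omitted, which equals $\sum_{s=0}^l(-e_j)^s\sigma_{l-s}$. Newton's formula $\Delta m_\epsilon(i)=\sum_l\binom il\Delta^{l+1}m_\epsilon(0)$ turns \eqref{eq:foc} into
\[
d(e_j)=\sum_{s=0}^{N-1}(-e_j)^sC_s,\qquad
C_s=\sum_{l=s}^{N-1}\sigma_{l-s}\,\Delta^{l+1}m_\epsilon(0).
\]
The $C_s$ do not depend on $j$. Thus $\sum_s(-e)^sC_s$ is the polynomial of degree at most $N-1$ that interpolates $d$ at the distinct points $e_1,\dots,e_N$. As $\epsilon\to0$, its divided differences converge to the Taylor coefficients of $d$, so $C_s\to c_{s+1}$. On the other hand, $\sigma_l\to0$ for $l\ge1$, so $C_s\to\Delta^{s+1}m(0)$. Therefore $m(N)=\sum_{s=1}^N\binom Nsc_s$, and \eqref{eq:m} gives \eqref{eq:euler}.
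\end{proof}

\section{Proofs for Section \ref{sec:class}}\label{s:class}

Consider a causal regression under Assumptions~\ref{a:score} and~\ref{a:contrast}. A \emph{line} is a family $F^p=F+pv$, where $p$ ranges over the open interval on which $F^p\in\cF$. Call it \emph{active} if $\omega_{F^p}(v)\ne0$ for some $p$.

\begin{lemma}\label{lem:line}
On an active line, $V(p)=1/\omega_{F^p}(v)$ is finite everywhere and affine in $p$. Let $a$ be its slope. For all $p,q$ on the line,
\begin{equation}\label{eq:line}
\phi_a\{\theta(F^q,F^p)\}=(q-p)/V(p).
\end{equation}
For each $p$ and all small $\beta\ne0$, there is a $\lambda(\beta)\ne0$ such that, for all $N\ge1$ and all $r$,
\begin{equation}\label{eq:score}
\psi_{F^p}(F^p+rv,N\beta)=\lambda(\beta)\{r-V(p)\phi_a(N\beta)\}.
\end{equation}
\end{lemma}

\begin{proof}
Start near a point where $\omega_{F^p}(v)\ne0$. For $p$ in an interval around it and small $|\beta|$, the implicit function theorem gives a smooth $g(p,\beta)$ with $\theta(F^{p+g},F^p)=\beta$. It satisfies $g(p,0)=0$ and $\partial_\beta g(p,0)=V(p)$. For small $\beta\ne0$ we have $g\ne0$, and Lemma~\ref{lem:many} applies at every such $F^p$.

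\medskip\noindent\textbf{A differential equation.} Equation \eqref{eq:d} reads $d=g(p-ed,\beta)$. Let primes denote derivatives in $p$. Matching powers of $e$ gives
\[
c_1=g,\quad c_2=gg',\quad c_3=gg'^2+\tfrac12g^2g'',\quad
c_4=gg'^3+\tfrac32g^2g'g''+\tfrac16g^3g'''.
\]
Put $\tilde g=g(\cdot,2\beta)$. The right side of \eqref{eq:euler} has the unique root $r=M_N$. Computing this root at the index $2\beta$ in two ways gives
\begin{equation}\label{eq:double}
\tilde g=2g+gg'.
\end{equation}
Computing it at the index $4\beta$, from four steps of $\beta$ and from two steps of $2\beta$, gives
\[
4c_1+6c_2+4c_3+c_4=2\tilde g+\tilde g\tilde g'.
\]
By \eqref{eq:double}, the right side equals
\[
4g+6gg'+4gg'^2+2g^2g''+gg'^3+g^2g'g''.
\]
Subtracting it from the left side leaves
\[
0=\tfrac12g^2g'g''+\tfrac16g^3g'''=\tfrac1{12}\,g^2\,(g^2)'''.
\]
So $g^2$ is a polynomial in $p$ of degree at most two. After shrinking the range of $\beta$, the same holds for $\tilde g^2$.

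\medskip\noindent\textbf{Solving the equation.} The function $L=gg'$ is affine, and $\tilde g^2=4g^2+4gL+L^2$. Hence $gL$ is a polynomial. If $L\equiv0$, then $g$ is constant in $p$. Otherwise $g$ is a rational function whose square is a polynomial of degree at most two. In both cases $g$ is affine in $p$.

Let $A(\beta)=g'$, which is smooth with $A(0)=0$. Now \eqref{eq:double} reads $\tilde g=\{2+A(\beta)\}g$, so $1+A(2\beta)=\{1+A(\beta)\}^2$. Repeated halving of $\beta$ gives $1+A(\beta)=\exp(a\beta)$, where $a$ is the derivative of $A$ at zero. Since $\phi_a(2\beta)=\{1+\exp(a\beta)\}\phi_a(\beta)$, the ratio $g(p,\beta)/\phi_a(\beta)$ is unchanged by halving $\beta$. It therefore equals its limit at zero:
\[
g(p,\beta)=V(p)\phi_a(\beta),\qquad V'=a .
\]
It follows that $c_s=g\,\{\exp(a\beta)-1\}^{s-1}$ and $M_N=V(p)\phi_a(N\beta)$. This proves \eqref{eq:score} near the starting point.

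\medskip\noindent\textbf{Extension to the whole line.} The function $V$ is locally affine on the open set where $\omega_{F^p}(v)\ne0$, and hence affine on each component. So $1/V$ cannot tend to zero at a finite endpoint of a component. The set is therefore the whole line.

Suppose that $\theta(F^q,F^p)=t\ne0$. Use \eqref{eq:score} with $\beta=t/N$ for large $N$. Lemma~\ref{lem:one} gives $q-p=V(p)\phi_a(t)$. Finally, $\theta(F^q,F^p)\ne0$ for $q\ne p$ close to $p$. If $q^*$ were the nearest zero on one side of $p$, letting $q\to q^*$ would give $q^*=p$. So there is no such zero, and \eqref{eq:line} holds for all $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{A common slope.} The slope $a$ of an active line does not depend on the scaling of $v$. Fix $F$ with $\omega_F\ne0$ and a direction with $\omega_F(v)=1$. By \eqref{eq:score}, for small $\beta\ne0$,
\[
\psi_F(F,2\beta)/\psi_F(F,\beta)=1+\exp(a\beta).
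\]
The left side does not involve $v$. Thus all active lines through $F$ share one slope $a(F)$.

Fix $F^*$ with $\omega_{F^*}\ne0$ and put $a=a(F^*)$. If $\omega_{F^*}(F-F^*)\ne0$, the line joining $F^*$ and $F$ is active, so $\omega_F\ne0$ and $a(F)=a$. For such $F$, \eqref{eq:line} gives
\begin{equation}\label{eq:global}
\phi_a\{\theta(G,F)\}=\omega_F(G-F)
\end{equation}
whenever the right side is nonzero. Each excluded set is a hyperplane. Approaching it along a transversal direction, first in $G$ and then in $F$, extends \eqref{eq:global} to all $G,F\in\cF$.

\medskip\noindent\textbf{Antisymmetry and integral form.} On an active line, \eqref{eq:line} says that $\theta(F^q,F^p)$ equals $(q-p)/V$ if $a=0$, and $a^{-1}\log\{V(q)/V(p)\}$ otherwise. On any other line, $\theta=0$ by \eqref{eq:global}. Hence $\theta$ is antisymmetric.

If $\omega_F(v)=1$, then \eqref{eq:score} with $N\beta=1$ gives $\psi_F(v,1)=-\psi_F(F,1)/\phi_a(1)\ne0$. This constant does not depend on $v$. By linearity, $\omega_F(v)=\int h_F\dd v$ for a multiple $h_F$ of $\psi_F(\cdot,1)$. Center $h_F$ so that $\int h_F\dd F=0$, and take $h_F=0$ when $\omega_F=0$. If $a=0$, then \eqref{eq:global} is form (i).

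\medskip\noindent\textbf{The case $a\ne0$.} The function $R(G,F)=\exp\{a\theta(G,F)\}=1+a\int h_F\dd G$ is positive and affine in $G$, and $R(G,F)R(F,G)=1$. Take $F,H\in\cF$ with midpoint $\bar F$, and put $\ell_1=R(\cdot,F)$ and $\ell_2=R(\cdot,H)$. Then
\[
\frac{2}{R(G,\bar F)}=R(F,G)+R(H,G)=\frac1{\ell_1(G)}+\frac1{\ell_2(G)} .
\]
So $2\ell_1\ell_2/(\ell_1+\ell_2)$ is affine. Along a line, its second derivative is
\[
-4(\ell_1'\ell_2-\ell_1\ell_2')^2/(\ell_1+\ell_2)^3 .
\]
Therefore $\ell_1/\ell_2$ is constant. Since $R(F,F)=1$, we obtain $R(G,F)=R(G,F^*)/R(F,F^*)$. This is form (ii) with $h=1+ah_{F^*}$.

\medskip\noindent\textbf{Sufficiency.} Write $T=w^{\T}b$. In case (i), the least-squares coefficient of a randomized regressor is the difference of the arm means of $h_{F_Q}(y)$. As $F_Q=eF_1+(1-e)F_0$, it equals
\begin{equation}\label{eq:suff}
\theta(F_1,F_Q)-\theta(F_0,F_Q)=(1-e)\theta(F_1,F_0)-e\,\theta(F_0,F_1)=\theta(F_1,F_0).
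\end{equation}
For ranks, this identity appears in \citet{Lei}. The score satisfies $\psi_Q(G,t)=\theta(G,F_Q)+\E(T)-t$, so Assumption~\ref{a:score} holds with $\psi_F(G,t)=\theta(G,F)-t$.

In case (ii), let $b_Q$ minimize $\log\E\exp(aT)-a\E\{h(y)T\}/\E\{h(y)\}$. This function is strictly convex. It is coercive because $h$ has positive mean in every cell. The score
\[
\psi_Q(y,t)=h(y)-\E\{h(y)\}\exp(at)/\E\exp(aT)
\]
satisfies \eqref{eq:ee} and Assumption~\ref{a:score}. For a randomized regressor with coefficient $\beta$, independence and \eqref{eq:ee} give $\int h\dd F_z=c\exp(a\beta z)$, with $c$ free of $z$. Hence $\beta=\theta(F_1,F_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:measures}]
(a) Let $F^p$ be Bernoulli$(p)$. The win ratio then equals the odds ratio. For the log odds ratio, the standardized difference and the complementary log-log contrast, $V(p)$ is $p(1-p)$, $\{p(1-p)\}^{1/2}$ and $-(1-p)\log(1-p)$, respectively. None is affine, contrary to Lemma~\ref{lem:line}.

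(b) Take the distribution functions $F^p(y)=y+py(1-y)$ with $|p|<1$. The $\tau$-quantile $q$ satisfies $p=(\tau-q)/\{q(1-q)\}$. If $V=\mathrm dp/\mathrm dq$ were affine in $p$, then $p$ would be affine in $q$ or in some $\exp(aq)$. It is neither.

(c) On a finite set, form (i) is bounded, and in form (ii) the function $a\theta(\cdot,F_0)$ is bounded above. For fixed $F_0$, the parameter of either proportional model ranges over all of $\mathbb R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
Let $\omega_F(v)=1$ and $t\ne0$. By \eqref{eq:score}, $\psi_F(v,t)=\psi_F(v,t/N)\ne0$ for large $N$. Continuity shows that this value is $\lambda=\psi_F(v,0)$ for every $t$. Then $\psi_F(F,t)=-\lambda\phi_a(t)$, so $\lambda$ does not depend on $v$. Linearity gives the formula. The last claim follows by writing $\eta=\alpha_F+t$, where $\alpha_F$ is the intercept of the null score.
\end{proof}

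\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $x$ be Bernoulli$(\kappa)$. Give both control cells the outcome distribution $F$, and give the treated cell with covariate $x$ the distribution $G_x$. Let $t_{zx}$ be the fitted index. The specification is saturated, so the score has mean zero in each cell. The coefficient of $Z$ is
\[
(1-\kappa)(t_{10}-t_{00})+\kappa(t_{11}-t_{01}).
\]
Let $e\to0$ along a sequence on which the $t_{zx}$ converge. In the limit $\psi(F,t_{00};P)=\psi(F,t_{01};P)=0$, so $t_{00}=t_{01}$ by strict monotonicity. By shift invariance, $t_{1x}-t_{00}$ is then the unique root $\tau(G_x,F)$ of $t\mapsto\psi(G_x,t;F\otimes\delta_0)$. Therefore
\[
\theta\{(1-\kappa)G_0+\kappa G_1,F\}=(1-\kappa)\tau(G_0,F)+\kappa\,\tau(G_1,F).
\]
Taking $G_0=G_1$ shows that $\theta=\tau$, so $\theta$ is affine in its first argument. Exchanging the arms and letting $e\to1$ gives $\theta(F,G)=-\tau(G,F)$, which is antisymmetry.

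Conversely, the interacted least-squares coefficient is also the difference of the arm means, so \eqref{eq:suff} applies.
\end{proof}

\section{Proofs for Section \ref{sec:e}}

We use two classical results. If a real polynomial $P$ is positive on $[0,\infty)$, then $(1+z)^JP(z)$ has nonnegative coefficients for large $J$ \citep{Polya}. If $f$ is analytic on $\mathbb R$ and the kernel $f(s+t)$ is positive semidefinite, then $f(t)=\int\exp(at)\,\nu(\mathrm da)$ for a positive measure $\nu$ \citep[Chapter~VI, Theorem~21]{Widder}.

\begin{proof}[Proof of Theorem~\ref{thm:lk}]
\textbf{A function common to all offsets.} Fix $F$ and $v$ with $\omega_F(v)=1$. Near $(0,0)$, equation \eqref{eq:d} has an analytic solution $d(e,\beta)$ with $d(e,0)=0$. Define $c_s(\beta)$ and $M_N(\beta)$ as in Lemma~\ref{lem:many}. They are determined by $\theta_e$.

Given an offset $u$, average the score over $u$. This produces a covariate-free regression with null score $\bar\psi_F(y,t)=\E_u\{\psi_F(y,t+u)\}$. It satisfies Assumption~\ref{a:score}(a). Part (b) also holds, because $\bar\psi_F(F,\cdot)$ is strictly decreasing and vanishes at zero; the proof of Lemma~\ref{lem:one} uses only part (a).

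Lemma~\ref{lem:many} gives $\bar\psi_F(v,t)=\bar\psi_F(v,t/N)$ for large $N$. By continuity, this is a nonzero constant $\lambda$. Hence
\[
M(t):=-\bar\psi_F(F,t)/\lambda=M_N(t/N)
\]
whenever $|t|/N$ is small. So $M$ is analytic on $\mathbb R$ and does not depend on $u$. Also $M(0)=0$ and $M'(0)=\partial_\beta d(0,0)=1$. It follows that $\lambda=-\partial_t\bar\psi_F(F,0)$ is positive, and that neither $\lambda$ nor $M$ depends on $v$. By linearity, $\omega_F$ is integration against $h_F=\bar\psi_F(\cdot,0)/\lambda$. We have shown that, for every finitely supported $u$, there is an increasing function $m$ with
\begin{equation}\label{eq:deconv}
M(t)=\E\{m(t+u)\}\quad\text{for all }t.
\end{equation}

\medskip\noindent\textbf{Positivity.} Let $P(z)=\sum_jP_jz^j$ be positive on $[0,\infty)$. Choose $J$ so that the coefficients $\tilde P_j$ of $2^{-J}(1+z)^JP(z)$ are nonnegative. For $\eta,\delta>0$, apply \eqref{eq:deconv} with $u/\eta\sim\text{Binomial}(J,1/2)$ to obtain
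\[
\sum_jP_j\{M(t+j\eta+\delta)-M(t+j\eta)\}
=\sum_j\tilde P_j\{m(t+j\eta+\delta)-m(t+j\eta)\}\ge0 .
\]
Divide the left side by $\delta$ and let $\delta\to0$. Then take $P(z)=(\sum_i\xi_iz^i)^2+\epsilon$ and let $\epsilon\to0$. This gives
\[
\sum_{i,j}\xi_i\xi_jM'\{t+(i+j)\eta\}\ge0 .
\]
Any finite set of rationals lies on an arithmetic grid, so by continuity the kernel $M'(s+t)$ is positive semidefinite. Widder's theorem and $M'(0)=1$ give a probability measure $\nu_F$ with $M(t)=\int\phi_a(t)\,\nu_F(\mathrm da)$.

\medskip\noindent\textbf{Summation.} Inverting $M(N\beta)=\sum_s\binom Nsc_s(\beta)$ gives
\[
c_s(\beta)=\int\phi_a(\beta)\{\exp(a\beta)-1\}^{s-1}\nu_F(\mathrm da).
\]
Analyticity in $e$ implies $|c_s(\beta)|\le C^s$ for some $C$. For odd $s$ the integrand has constant sign, so $|\exp(a\beta)-1|\le C$ on the support of $\nu_F$. Using both signs of $\beta$ shows that the support is compact. Summing the geometric series yields
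\[
d(e,\beta)=\int\frac{\phi_a(\beta)}{1-e+e\exp(a\beta)}\,\nu_F(\mathrm da).
\]
This is \eqref{eq:lk} for $F_1=F+(1-e)d\,v$ and $F_0=F-e\,d\,v$ with $(e,d)$ near $(0,0)$. After substituting $\beta=\theta_e(F_1,F_0)$, both sides are analytic in $(e,d)$. The admissible set of $(e,d)$ is connected, so the identity holds throughout. Directions with $\omega_F(v)=0$ follow by continuity. The solution is unique because the integrand has the positive derivative $\exp(a\beta)/\{1-e+e\exp(a\beta)\}^2$ in $\beta$.

\medskip\noindent\textbf{Converse.} Write $T=\beta Z+U$, with $U$ independent of $Z$. The criterion \eqref{eq:crit} is the sum of its values at $\beta Z$ and at $U$. Setting its derivative in $\beta$ to zero and dividing by $e(1-e)$ gives \eqref{eq:lk}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Take any direction $v'$ and a small $\epsilon>0$. Add $\epsilon v'/Q(w)$ to the outcome distribution in the cells $w=(1,0,0)$ and $(0,1,1)$. Subtract $\epsilon v'/Q(w)$ in the cells $w=(0,1,0)$ and $(1,0,1)$. The distributions of $(y,Z_j)$ for $j=1,2,3$ and of $(y,S)$ do not change. So neither the coefficients nor the score change. The estimating equation for $Z_1$ changes by $\epsilon\{\psi_Q(v',\beta)-\psi_Q(v',2\beta)\}$, which must therefore be zero.
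\end{proof}

\section{Proof for Section \ref{sec:inf}}\label{s:inf}

\begin{proof}[Proof of Proposition~\ref{prop:inf}]
Write $F_z=F_z^{\mathrm r}$. Since $k$ is bounded, replacing an empirical distribution by its limit in $k(y_i,\cdot)$ causes an average squared error of $O_{\mathbb P}(n^{-1})$. The law of large numbers then gives the convergence of $\hat\gamma$ and of $n\hat V$.

Let $\bar x_z$ be the covariate mean in arm $z$. The normal equations and \eqref{eq:suff} give $\hat\beta=\theta(\hat F_1,\hat F_0)-(\bar x_1-\bar x_0)^{\T}\hat\gamma$. By bilinearity, for any $G_1,G_0$,
\[
\theta(G_1,G_0)-\theta(F_1,F_0)=\theta(G_1-F_1,F_0)-\theta(G_0-F_0,F_1)+\theta(G_1-F_1,G_0-F_0).
\]
For $G_z=\hat F_z$, the last term is a degenerate two-sample $U$-statistic given the treatments. For $G_z=F_z^{\mathrm m}$, it is a degenerate $V$-statistic in the covariates. Both have bounded kernels and are $O_{\mathbb P}(n^{-1})$. Center each $\varepsilon_i(z)$ at its mean, and put $\zeta_i=Z_i\varepsilon_i(1)/e-(1-Z_i)\varepsilon_i(0)/(1-e)$. Then
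\begin{align*}
\hat\beta-\theta(F_1,F_0)&=\frac1n\sum_{i=1}^n\zeta_i+o_{\mathbb P}(n^{-1/2}),\\
\hat\beta-\theta(F_1^{\mathrm m},F_0^{\mathrm m})&=\frac1n\sum_{i=1}^n\{\zeta_i-\E(\zeta_i\mid x_i)\}+o_{\mathbb P}(n^{-1/2}).
\end{align*}
The summands have variances $V^{\mathrm r}$ and $V^{\mathrm r}-B$, respectively. The ordinary central limit theorem gives the first limit. For the second, the average conditional variance converges by the law of large numbers. Square integrability and Markov's inequality give the conditional Lindeberg condition in probability. Markov's inequality also makes the remainder conditionally negligible in probability. The Lindeberg--Feller theorem completes the proof.
\end{proof}

\end{document}
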